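# On a short convergence proof for the iteratively regularized predictor–corrector algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Smirnova and Bakushinsky for their predictor–corrector algorithm. The proof uses only Taylor's formula and the Cauchy–Schwarz inequality. It keeps their smoothness assumptions, source condition, constants and conclusions, and weakens their invertibility assumption. The weakening matters: we show that the original hypotheses contradict one another, whereas the weakened ones can be met, though only if the linearized observation operator is bounded below. We also show that the rates can fail when the original inequalities between the constants are replaced by mere smallness of the initial error and the source element. In that local setting we recover the rates under an additional angle condition. This condition is also necessary for affine problems with slowly varying regularization parameters.

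**Keywords:** iterative regularization, Gauss–Newton method, parameter identification, convergence rates

## 1. Introduction

### 1.1. Scope

Identifying a parameter in a differential equation usually requires solving that equation at every iteration. Smirnova and Bakushinsky [8] proposed to avoid this by updating the parameter and the state in turn. Their main results, [8, theorems 2.5 and 2.7], give convergence rates for exact and for noisy data. Our purpose is to prove these results by an elementary argument and to clarify what their hypotheses mean.

### 1.2. Constrained least squares problem

Let $\mathcal X,\mathcal Y,\mathcal Z,\mathcal H$ be Hilbert spaces, regarded as real, and let $G:\mathcal X\times\mathcal Y\to\mathcal Z$ and $B:\mathcal Y\to\mathcal H$. A parameter $\theta$ and a state $u$ are sought from

$$G(\theta,u)=g,\qquad B(u)=d, \tag{1.1}$$

given data $d_\delta$ with $\|d-d_\delta\|\le\delta$. We fix a solution $\hat q=(\hat\theta,\hat u)$ and write $\mathcal O_\eta$ for the closed ball of radius $\eta$ about it in $\mathcal X\times\mathcal Y$.

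### 1.3. The algorithm

Let $\bar\theta\in\mathcal X$, and let $T$ be a bounded linear operator from $\mathcal X$ to a Hilbert space with $\|Th\|^2\ge\lambda\|h\|^2$ for all $h$, where $\lambda>0$. Put

$$A_k=G'_\theta(\theta_k,u_k),\qquad D_k=G'_u(\theta_{k+1},u_k),\qquad J_k=B'(u_k).$$

Starting from $q_0=(\theta_0,u_0)$, the algorithm of [8] computes

$$\theta_{k+1}=\theta_k-[A_k^*A_k+\alpha_kT^*T]^{-1}\{A_k^*(G(\theta_k,u_k)-g)+\alpha_kT^*T(\theta_k-\bar\theta)\}, \tag{1.2}$$

$$u_{k+1}=u_k-[D_k^*D_k+J_k^*J_k]^{-1}\{D_k^*(G(\theta_{k+1},u_k)-g)+J_k^*(B(u_k)-d_\delta)\}. \tag{1.3}$$

We denote the derivatives at the solution by $A=G'_\theta(\hat q)$, $D=G'_u(\hat q)$ and $J=B'(\hat u)$.

### 1.4. Convergence results

The first three conditions are imposed on $\mathcal O_\eta$, with one constant $C>0$. All derivatives are Fréchet derivatives.

**Condition A.** The derivative $G'_u$ exists, is $C$-Lipschitz in $u$, and satisfies $\|G'_u\|\le C$. For some $s>0$,

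$$\|w\|\le\sqrt s\,\Big(\|G'_u(\theta,u)w\|+\tfrac12\|B'(u)w\|\Big)\qquad\text{for all }w\in\mathcal Y. \tag{1.4}$$

**Condition B.** The derivative $G'_\theta$ exists and is $C$-Lipschitz in $\theta$ and in $u$ separately.

**Condition C.** The derivative $B'$ exists and is $C$-Lipschitz.

**Condition D.** One has $\alpha_k\ge\alpha_{k+1}>0$, $\alpha_k\to0$ and $a:=\sup_k\sqrt{\alpha_k/\alpha_{k+1}}<\infty$.

We also assume the source condition

$$T^*T(\hat\theta-\bar\theta)=A^*v,\qquad \|v\|\le\varepsilon. \tag{1.5}$$

These are the assumptions of [8], with one exception. In place of (1.4), that paper requires

$$s=\sup_{\mathcal O_\eta}\|(G_u'^*G'_u)^{-1}\|<\infty. \tag{1.6}$$

This gives $\|w\|\le\sqrt s\|G'_uw\|$ and hence implies (1.4) with the same $s$.

The estimates to be proved are

$$\|\theta_k-\hat\theta\|\le l_1\sqrt{\alpha_k},\qquad \|u_k-\hat u\|\le l_2\alpha_k. \tag{1.7}$$

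For $0<\delta\le\nu\alpha_0$ the iteration is stopped at

$$\mathcal K(\delta)=\max\{k\ge1:\ \delta\le\nu\alpha_{k-1}\}, \tag{1.8}$$

and we set $\mathcal K(0)=\infty$. The resulting rates are

$$\|\theta_{\mathcal K(\delta)}-\hat\theta\|=O(\sqrt\delta),\qquad\|u_{\mathcal K(\delta)}-\hat u\|=O(\delta). \tag{1.9}$$

Theorems 2.3 and 2.4 establish (1.7) and (1.9) with the constants of [8], under the inequalities between those constants assumed there (condition E below). They therefore contain [8, theorems 2.5 and 2.7].

Two facts about the original results should be stated at the outset.

- Condition E is incompatible with (1.6), so the theorems as printed in [8] are vacuous (remark 2.5). It is compatible with (1.4) (example 3.1), and our proof does not rely on the contradiction.
- The informal version in [8, section 1.4], which asks only that $q_0$ be close to $\hat q$, is false even for $v=0$ (example 3.2). Theorem 3.3 proves it for small $\varepsilon$ and $\nu$ under an additional angle condition.

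### 1.5. Related work and outline of the paper

The induction on the scale $\sqrt{\alpha_k}$ comes from Bakushinskii's analysis of the iteratively regularized Gauss–Newton method [2]; see also [3], and [9] for the penalty operator $T$. The only earlier analysis of (1.2) and (1.3) known to us is that of [8]. It passes through four lemmas that use operator square roots, spectral estimates and polar decomposition. One of these lemmas omits a first-order term (example 3.2).

We keep the induction of [8], but estimate each half-step by taking the inner product of its normal equation with the new error. Arguments of this variational kind are standard for Tikhonov regularization [4], and have been used for Gauss–Newton methods in Banach spaces [5] and in the all-at-once setting [6]. The angle in section 3 plays the same role as in the theory of alternating projections [1, 7]. None of the cited results is needed in our proofs.

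Section 2 contains the complete proof of the main theorems. Section 3, on which that proof does not depend, examines the hypotheses. Section 4 concludes.

## 2. Proofs of main results

### 2.1. Auxiliary lemmas

Put $\mu=\lambda-C\varepsilon a$ and, as in [8, (2.35), (2.39)],

$$l_1=\frac{2\mu}{\sqrt\lambda\,Ca},\qquad l_2=\frac{\frac{2}{\sqrt s}-\sqrt{\frac{\alpha_0}{\lambda}}\,(4\mu+\varepsilon a^2C)}{3C\alpha_0a^2}. \tag{2.1}$$

**Condition E.** One has $l_1,l_2>0$, $\nu\ge0$, $\eta=(l_1^2\alpha_0+l_2^2\alpha_0^2)^{1/2}$, and

$$\sqrt{\frac{\lambda}{s\alpha_0}}\ge2\mu+\frac{\varepsilon a^2C}{2}+\sqrt{3\Big\{2(a+1)^2\mu^2+Ca^3\varepsilon\mu+Ca^4\lambda\Big(\varepsilon+\frac\nu2\Big)\Big\}}, \tag{2.2}$$

$$\frac{\sqrt\lambda}{C}\ge\frac{\varepsilon a}{\sqrt\lambda}+\sqrt{\frac{\big(1+2\varepsilon\sqrt{\alpha_0/\lambda}\big)\,3C\alpha_0a^2l_2+3\varepsilon\alpha_0a^2}{6C\alpha_0}}. \tag{2.3}$$

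Inequality (2.2) is the one in [8, theorem 2.7], and for $\nu=0$ it is [8, (2.40)]. Inequality (2.3) is [8, (2.41)]. The first lemma is arithmetic and extracts what we need from them.

**Lemma 2.1.** *Assume condition E, and set*

$$m=\frac{2\sqrt\lambda\,l_1}{a},\qquad \tau=C(l_1+l_2\sqrt{\alpha_0}),\qquad p=Cl_2+\frac C2l_1^2+\varepsilon,\qquad t=\frac{\varepsilon\tau}{\sqrt\lambda}.$$

*Then*

$$p+2t\le m, \tag{2.4}$$

$$m+\frac{\tau l_1}{a}+\frac{Cl_1^2}{2a^2}+C\alpha_0l_2^2+\nu\le\frac{5\,l_2}{3a^2\sqrt s}, \tag{2.5}$$

$$C\sqrt s\le\tfrac18. \tag{2.6}$$

**Proof.** Definitions (2.1) give $Cl_1\le2\sqrt\lambda$ and

$$m=Cl_1^2+\frac{2C\varepsilon l_1}{\sqrt\lambda},\qquad \frac1{\sqrt s}\ge\frac32C\alpha_0a^2l_2+C\sqrt{\alpha_0}\,a\,l_1. \tag{2.7}$$

They also show that the last square roots in (2.2) and (2.3) are at most $\frac32\sqrt{\lambda\alpha_0}\,Ca^2l_2$ and $\frac12al_1$, respectively. Squaring, and substituting $\mu=\frac12\sqrt\lambda\,Cal_1$, we obtain

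$$\Big(1+\frac1a\Big)^2Cl_1^2+\frac{C\varepsilon l_1}{\sqrt\lambda}+2\varepsilon+\nu\le\frac32C\alpha_0l_2^2, \tag{2.8}$$

$$Cl_2\Big(1+2\varepsilon\sqrt{\alpha_0/\lambda}\Big)+\varepsilon\le\frac C2l_1^2. \tag{2.9}$$

Adding $\frac C2l_1^2+2C\varepsilon l_1/\sqrt\lambda$ to both sides of (2.9) gives (2.4).

Since $Cl_1\le2\sqrt\lambda$, we have $m\le Cl_1^2+C\varepsilon l_1/\sqrt\lambda+2\varepsilon$. By (2.8), the left side of (2.5) is then at most $\frac52C\alpha_0l_2^2+C\sqrt{\alpha_0}\,l_1l_2/a$. Now (2.7) gives (2.5).

Finally, (2.9) gives $l_1^2\ge2l_2$. Hence $\frac32\alpha_0a^2l_2\ge2(a+1)^2\ge8$ by (2.8), and (2.6) follows from (2.7). ∎

**Lemma 2.2.** *Assume conditions A–E and (1.5). If (1.7) holds at index $k$ and $\delta\le\nu\alpha_k$, then the next iterate is well defined and (1.7) holds at index $k+1$.*

**Proof.** Write $h_j=\theta_j-\hat\theta$, $w_j=u_j-\hat u$ and $\alpha=\alpha_k$. All segments used below lie in the set $\{\|\theta-\hat\theta\|\le l_1\sqrt{\alpha_0},\ \|u-\hat u\|\le l_2\alpha_0\}$, which is contained in $\mathcal O_\eta$. By condition B, $\|A_k-A\|\le\tau\sqrt\alpha$.

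*Predictor.* The operator inverted in (1.2) is bounded below by $\lambda\alpha$. By (1.5), that step reads

$$[A_k^*A_k+\alpha T^*T]h_{k+1}=-A_k^*r-\alpha A^*v,\qquad r:=G(\theta_k,u_k)-g-A_kh_k. \tag{2.10}$$

Adding and subtracting $G(\hat\theta,u_k)$ shows that $\|r\|\le\frac C2\|h_k\|^2+C\|w_k\|$. Thus $\|r+\alpha v\|\le\alpha p$. The inner product of (2.10) with $h_{k+1}$ is

$$\|A_kh_{k+1}\|^2+\alpha\|Th_{k+1}\|^2=-(r+\alpha v,A_kh_{k+1})+\alpha\big(v,(A_k-A)h_{k+1}\big). \tag{2.11}$$

So $x=\|A_kh_{k+1}\|$ and $y=\sqrt{\lambda\alpha}\,\|h_{k+1}\|$ satisfy

$$x^2+y^2\le\alpha(px+ty).$$

This inequality describes a disc with center $(\alpha p/2,\alpha t/2)$ and radius at most $\alpha(p+t)/2$. By (2.4), $x\le\alpha(p+t/2)\le\alpha m$ and $y\le\alpha(p/2+t)\le\alpha m/2$. Therefore

$$\|h_{k+1}\|\le\frac{l_1\sqrt\alpha}{a}\le l_1\sqrt{\alpha_{k+1}},\qquad\|Ah_{k+1}\|\le\alpha\Big(m+\frac{\tau l_1}{a}\Big). \tag{2.12}$$

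*Corrector.* By (2.6), $\sqrt s\|D_kw\|\le\frac18\|w\|$. Hence (1.4) gives

$$\|w\|\le\tfrac47\sqrt s\,\|J_kw\|\qquad\text{for all }w\in\mathcal Y. \tag{2.13}$$

In particular (1.3) is well defined. It reads

$$[D_k^*D_k+J_k^*J_k]w_{k+1}=-D_k^*r'-J_k^*r'', \tag{2.14}$$

where $r'=G(\theta_{k+1},u_k)-g-D_kw_k$ and $r''=B(u_k)-d_\delta-J_kw_k$. The inner product with $w_{k+1}$ and the Cauchy–Schwarz inequality yield $\|J_kw_{k+1}\|\le\|r'\|+\|r''\|$.

Adding and subtracting $G(\theta_{k+1},\hat u)$ in $r'$ and $B(\hat u)$ in $r''$, we get from Taylor's formula

$$\|r'-Ah_{k+1}\|+\|r''\|\le\frac C2\|h_{k+1}\|^2+C\|w_k\|^2+\delta. \tag{2.15}$$

By (2.12) and (2.15), $\|r'\|+\|r''\|$ is at most $\alpha$ times the left side of (2.5). Consequently

$$\|w_{k+1}\|\le\frac47\cdot\frac53\cdot\frac{l_2\alpha}{a^2}\le l_2\alpha_{k+1}.\qquad∎$$

### 2.2. Convergence in the noise-free case

**Theorem 2.3 (Exact data).** *Assume conditions A–E with $\nu=0$, and (1.5). Let $d_\delta=d$ and*

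$$\|\theta_0-\hat\theta\|\le l_1\sqrt{\alpha_0},\qquad\|u_0-\hat u\|\le l_2\alpha_0. \tag{2.16}$$

*Then iteration (1.2), (1.3) is well defined and (1.7) holds for every $k$.*

**Proof.** Apply lemma 2.2 inductively with $\delta=0$. ∎

### 2.3. Convergence rates for noisy data

**Theorem 2.4 (Noisy data).** *Assume conditions A–E with $\nu>0$, (1.5) and (2.16), and let $0<\delta\le\nu\alpha_0$. Then the iterates are well defined and satisfy (1.7) for $k\le\mathcal K(\delta)$. Moreover, $\mathcal K(\delta)\to\infty$ as $\delta\to0$, and (1.9) holds.*

**Proof.** Since $\alpha_k$ is positive and decreases to zero, $\mathcal K(\delta)$ is finite and tends to infinity as $\delta\to0$. For $k<\mathcal K(\delta)$ we have $\delta\le\nu\alpha_k$, so lemma 2.2 applies inductively. By maximality, $\alpha_{\mathcal K(\delta)}<\delta/\nu$. The final errors are therefore at most $l_1\sqrt{\delta/\nu}$ and $l_2\delta/\nu$. ∎

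**Remark 2.5.** Suppose that (1.6) holds, as in [8]. Then $\|w\|\le\sqrt s\|G'_uw\|\le C\sqrt s\|w\|$ for all $w$, so $C\sqrt s\ge1$, contrary to (2.6). (If $\mathcal Y=\{0\}$, then $s=0$ and $l_2$ is undefined.) Thus no problem satisfies the hypotheses printed in [8], and lemma 2.1 alone already proves those statements, vacuously. This is our reason for working with (1.4).

## 3. The role of the hypotheses

### 3.1. Two examples

**Example 3.1.** The hypotheses of theorems 2.3 and 2.4 hold for some nonlinear ill-posed problems. Let all spaces be $\ell^2$, and take

$$T=I,\qquad G(\theta,u)=(j^{-1}\sin\theta^{(j)})_{j\ge1}-u,\qquad B(u)=556\,u,\qquad\alpha_k=400\cdot4^{-k}.$$

Here $\theta^{(j)}$ is the $j$th coordinate of $\theta$, and $G'_\theta$ is compact. Conditions A–D hold everywhere with $C=\lambda=1$, $a=2$ and $s=278^{-2}$.

For $\varepsilon=1/20$ and $\nu=1$ one finds $l_1=0.9$ and $l_2=0.1$. Inequalities (2.2) and (2.3) become $13.9\ge1.9+\sqrt{71.22}$ and $1\ge0.1+\sqrt{0.7}$. Both are true, and (2.2) remains true for $\nu=0$. Any $\hat q$ may be used, with $g$ and $d$ defined by (1.1) and $\bar\theta=\hat\theta-A^*v$, $\|v\|\le\varepsilon$.

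**Example 3.2.** Condition E cannot be replaced by closeness of $q_0$ to $\hat q$. Let all spaces be $\mathbb R$, and take

$$G(\theta,u)=\theta-u,\qquad B(u)=bu\quad(b\ne0),\qquad T=1,\qquad g=d=d_\delta=\bar\theta=0.$$

The unique solution is $\hat q=0$. Conditions A–C, (1.5) and (1.6) hold with $C=s=1$ and $\varepsilon=0$. The iteration is

$$\theta_{k+1}=\frac{u_k}{1+\alpha_k},\qquad u_{k+1}=\frac{\theta_{k+1}}{1+b^2}.$$

If $u_0\ne0$ and $\sum\alpha_k<\infty$, both errors are of exact order $(1+b^2)^{-k}$. For $b=1$ and $\alpha_k=9^{-k}\alpha_0$, both estimates (1.7) therefore fail for any $l_1,l_2$, however small $u_0\neq0$ is. Both rates (1.9) fail as well.

This example also locates the gap in the proof in [8]. Take $\theta_k=0$ and $u_k\ne0$. The estimate of [8, lemma 2.3] then asserts that $|\theta_{k+1}|\le0$, which is false. The term $C\|u_k-\hat u\|$ of [8, (2.3)] is lost in the last step of the proof of that lemma.

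### 3.2. Local convergence under an angle condition

By (2.13), condition E forces $B'$ to be bounded below, which excludes incomplete observations of the state. We now give a local result without that restriction.

Put $|w|^2=\|Dw\|^2+\|Jw\|^2$. By (1.4), this defines an equivalent norm on $\mathcal Y$. Let $\gamma\in[0,1]$ be the least constant such that

$$|(Ah,Dw)|\le\gamma\,\|Ah\|\,|w|\qquad\text{for all }h\in\mathcal X,\ w\in\mathcal Y. \tag{3.1}$$

This is the cosine of the minimal angle between the subspaces $\{(Ah,0)\}$ and $\{(Dw,Jw)\}$ of $\mathcal Z\times\mathcal H$. In finite dimensions, $\gamma<1$ means exactly that $Ah+Dw=0$ and $Jw=0$ imply $w=0$.

**Theorem 3.3.** *Assume conditions A–D for some $\eta>0$, (1.5), and*

$$\gamma^2\limsup_{k\to\infty}\frac{\alpha_k}{\alpha_{k+1}}<1. \tag{3.2}$$

*There are $c,\omega_0>0$, independent of $q_0,\bar\theta,\varepsilon,\nu,\delta$, with the following property. If $\omega:=\|q_0-\hat q\|+\varepsilon+\nu\le\omega_0$ and $0\le\delta\le\nu\alpha_0$, then (1.7) holds for $k\le\mathcal K(\delta)$ with $l_1=l_2=c\omega$. In particular, (1.9) holds for fixed $\nu>0$.*

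**Proof.** We keep the notation of lemma 2.2. Relations (2.10), (2.11), (2.14) and (2.15) do not use condition E, and (1.4) makes (1.3) well defined. Let $k<\mathcal K(\delta)$, and put

$$W_k=\frac{|w_k|}{\alpha_k},\qquad Z_k=W_k+\frac{\|h_k\|}{\sqrt{\alpha_k}},\qquad\zeta=Z_k+\varepsilon+\nu,\qquad R=Z_k^2+\varepsilon+\nu.$$

Suppose that $\zeta\le\zeta_0$, where $\zeta_0\le1$ is a sufficiently small constant. Then $\zeta^2=O(R)$. Neither $\zeta_0$ nor the implied constants depend on $k,q_0,\bar\theta,\varepsilon,\nu,\delta$.

Let $N^2$ denote the left side of (2.11). We have

$$\|h_{k+1}\|\le\frac{N}{\sqrt{\lambda\alpha}},\qquad\|(A_k-A)h_{k+1}\|=O(\zeta)N,\qquad\|r-Dw_k\|\le\frac C2\big(\|h_k\|^2+\|w_k\|^2\big)=\alpha\,O(R).$$

Thus (2.11) and (3.1) give

$$N^2\le-(Dw_k,Ah_{k+1})+\alpha\,O(R)N\le\alpha\big(\gamma W_k+O(R)\big)N.$$

It follows that

$$\|Ah_{k+1}\|\le\alpha\big(\gamma W_k+O(R)\big),\qquad\|h_{k+1}\|=\sqrt\alpha\,O(W_k+R). \tag{3.3}$$

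In particular, $(\theta_{k+1},u_k)$ is interior to $\mathcal O_\eta$.

By condition B, the map

$$u\mapsto G(\theta_{k+1},u)-G(\hat\theta,u)=\int_0^1G'_\theta(\hat\theta+\xi h_{k+1},u)h_{k+1}\,d\xi$$

is $C\|h_{k+1}\|$-Lipschitz near $\hat u$. Hence $\|G'_u(\theta_{k+1},\hat u)-D\|\le C\|h_{k+1}\|$, and so $\|D_k-D\|+\|J_k-J\|=O(\zeta)$. Taking the inner product of (2.14) with $w_{k+1}$ and using (2.15) and (3.1), we find

$$(1-O(\zeta))\,|w_{k+1}|\le(\gamma+O(\zeta))\|Ah_{k+1}\|+\alpha\,O(R).$$

With (3.3), this gives

$$|w_{k+1}|\le\alpha\big(\gamma^2W_k+O(R)\big). \tag{3.4}$$

For $0<\kappa\le1$, put $V_k=W_k+\kappa\|h_k\|/\sqrt{\alpha_k}$. If $V_k\le\kappa^3$, then $Z_k\le\kappa^2$ and $Z_k^2\le\kappa V_k$. In that case (3.3) and (3.4) give

$$V_{k+1}\le\rho_kV_k+c_1(\varepsilon+\nu),\qquad\rho_k=\gamma^2\frac{\alpha_k}{\alpha_{k+1}}+c_1\kappa, \tag{3.5}$$

with $c_1$ independent of $\kappa$. By (3.2), we can fix $\kappa$ so that $\limsup\rho_k<1$ and $2\kappa^2\le\zeta_0$.

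The solution of recursion (3.5) with equality, started at $V_0$, is then bounded by $c_2\omega$ for some constant $c_2$. Choose $\omega_0\le\kappa^2$ with $c_2\omega_0\le\kappa^3$. By induction, that solution majorizes $V_k$ for all $k\le\mathcal K(\delta)$, which proves (1.7). The rates follow as in theorem 2.4. ∎

In example 3.2 one has $\gamma^2=(1+b^2)^{-1}$. For $\alpha_k=a^{-2k}\alpha_0$, the ratio $|u_k|/\alpha_k$ is of exact order $(\gamma a)^{2k}$, so the threshold $1$ in (3.2) cannot be raised.

When $\alpha_k/\alpha_{k+1}\to1$, as for the power laws used in the experiments of [8], condition (3.2) reduces to $\gamma<1$. For affine problems it is then necessary.

**Proposition 3.4.** *Let $G$ and $B$ be affine, and assume conditions A–D and $\alpha_k/\alpha_{k+1}\to1$. Let $d_\delta=d$ and $q_0=\hat q$. Suppose that, for every sufficiently small $v\in\mathcal Z$, the iteration with $\bar\theta=\hat\theta-(T^*T)^{-1}A^*v$ satisfies $\|u_k-\hat u\|=O(\alpha_k)$. Then $\gamma<1$.*

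**Proof.** The error equations are

$$A^*(Ah_{k+1}+Dw_k+\alpha_kv)+\alpha_kT^*Th_{k+1}=0,\qquad D^*(Ah_{k+1}+Dw_{k+1})+J^*Jw_{k+1}=0. \tag{3.6}$$

Each $w_k$ is a bounded linear function of $v$. The uniform boundedness principle therefore gives a constant $L$ with $|w_k|\le L\alpha_k\|v\|$ for all $k$ and $v$. The inner product of the first equation with $h_{k+1}$ then shows that $\|Ah_{k+1}\|\le(L+1)\alpha_k\|v\|$ and $Th_{k+1}\to0$.

Fix $h,w$ with $\|Ah\|=|w|=1$; if there are none, $\gamma=0$. Take $v=Ah$, and put

$$\Delta^2=\|Ah+Dw\|^2+\|Jw\|^2=2+2(Ah,Dw).$$

Take the inner products of equations (3.6) with $h$ and $w$, respectively, and add:

$$\alpha_k+\alpha_k(Th_{k+1},Th)+(Dw_k-Dw_{k+1},Ah)=-(Ah_{k+1}+Dw_{k+1},Ah+Dw)-(Jw_{k+1},Jw).$$

The right side is at most $(2L+1)\alpha_k\Delta$. The sequence $\sigma_k=(Dw_k,Ah)/\alpha_k$ is bounded, so division by $\alpha_k$ gives

$$1+\sigma_k-\sigma_{k+1}+o(1)\le(2L+1)\Delta.$$

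Boundedness also implies $\limsup(\sigma_k-\sigma_{k+1})\ge0$. Hence $\Delta\ge(2L+1)^{-1}$. Applying this to both $w$ and $-w$, we obtain $\gamma\le1-\frac12(2L+1)^{-2}$. ∎

## 4. Conclusions and discussion

The convergence theorems of [8], with their original constants, follow from one inner product identity for each half-step of the algorithm. The proof works under the weaker invertibility assumption (1.4). With that assumption the theorems are no longer vacuous, although they apply only when $B'$ is bounded below.

For incomplete observations, theorem 3.3 gives the same rates locally under the angle condition (3.2). Example 3.2 shows that some additional hypothesis is unavoidable there. We have proved (3.2) necessary only for affine problems with $\alpha_k/\alpha_{k+1}\to1$.
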